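# The Hidden Coefficient of Dynamic Barrier Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic optimization is meant to add a secondary loss $f$ to a main loss $g$ without choosing a coefficient and without hurting $g$. Dynamic barrier gradient descent (DBGD) does this by descending $f+\lambda_t g$ with a self-adjusting $\lambda_t$, which tends to infinity in continuous time. We ask which coefficient the algorithm chooses at a positive step size $\epsilon$. The answer is $2/(\epsilon\mu)$, where $\mu$ is the largest curvature of $g$ orthogonal to $\nabla f$ at the solution.

Near a nondegenerate solution of a general non-convex problem, we prove that the iterates, under a tiny random perturbation, track the minimizer of this particular linear combination. The main loss then exceeds its optimum by an explicit multiple of $\epsilon^2$, whatever the barrier parameters. Without the perturbation, almost no trajectory converges to the lexicographic solution or settles on any other coefficient. A planar example shows that the perturbation cannot be removed from the tracking theorem.

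## 1 Introduction

A secondary loss $f$, such as a regularizer, is usually attached to a main loss $g$ through a linear combination $f+\lambda g$, and $\lambda$ has to be tuned. Gong, Liu & Liu (2021) proposed instead to solve the *lexicographic* problem of minimizing $f$ over the minimizers of $g$. Their algorithm, DBGD, iterates $\theta_{t+1}=\theta_t-\epsilon_t v(\theta_t)$ on $\mathbb R^d$, where

$$v=\nabla f+\lambda\nabla g,\qquad \lambda=\max\Big(\frac{\phi-\nabla f^\top\nabla g}{\|\nabla g\|^2},\,0\Big),\qquad \phi=\min\big(\alpha(g-\hat g),\ \beta\|\nabla g\|^2\big).\tag{1}$$

Here $\alpha,\beta>0$ and $-\infty\le\hat g\le\inf g$. We set $\lambda=0$ where $\nabla g=0$, and write $\lambda_t=\lambda(\theta_t)$.

Gong et al. study the continuous-time limit, in which $\lambda_t$ is expected to diverge. Cao et al. (2025) give discrete-time upper bounds on the stationarity residuals of the best iterate, by an argument that avoids bounding $\lambda_t$. Neither analysis says what $\lambda_t$ does in an actual run. *Which coefficient does the coefficient-free method choose?*

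Let $\theta^*$ be the lexicographic solution, let $H=\nabla^2g(\theta^*)$, and define

$$\mu=\max\{e^\top He:\ \|e\|=1,\ e\perp\nabla f(\theta^*)\}.\tag{2}$$

By interlacing, $\mu$ lies between the two largest eigenvalues of $H$. We find that $\lambda_t\approx2/(\epsilon_t\mu)$, with three consequences.

- *Equivalence.* To first order in the step size, DBGD returns the solution of a linear combination. Its coefficient is independent of $\alpha$, $\beta$ and $\hat g$.
- *Harm.* The main loss stalls about $\frac18\epsilon^2\mu^2\,\nabla f(\theta^*)^\top H^+\nabla f(\theta^*)$ above its optimum, where $H^+$ is the pseudo-inverse.
- *Schedules.* A step-size schedule is also a regularization schedule, with weight $\epsilon_t\mu/2$ on $f$.

**Our Contributions** Theorem 2.3 proves this law for every iterate after a burn-in, with constant or decaying steps. It needs neither convexity nor an eigengap, but it does need a random perturbation, which may be as small as $e^{-o(1/\epsilon)}$. Theorem 2.5 treats the unperturbed algorithm and rules out every other coefficient, including $\lambda=\infty$. Proposition 4.1 shows that the unperturbed algorithm obeys the law exactly on some quadratic problems and departs from it infinitely often on others. Section 3 gives the structure of the argument, and Section 6 contains the proofs.

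## 2 Main Result

**Assumption 2.1.** *The functions $f,g$ are $C^\infty$. Near $\theta^*$, the local minimizers of $g$ form a smooth manifold $\mathcal M\ni\theta^*$ of codimension $r\ge2$, on which $\nabla^2g$ has rank $r$. The restriction $f|_{\mathcal M}$ has a local minimum at $\theta^*$ with positive definite Hessian (a void condition if $r=d$), and $\nabla f(\theta^*)\ne0$.*

The last condition says that the two losses conflict. For large $\lambda$, the function $f+\lambda g$ has a unique local minimizer $\bar\theta(\lambda)$ near $\theta^*$, at distance of order $1/\lambda$ (Lemma 3.1). These points form the local Pareto curve.

**Why a Threshold Appears** Informally, near the Pareto curve DBGD takes a gradient step on $f$ along a level set of $g$. The largest curvature seen by this step is about $\lambda\mu$. The barrier slowly lowers $g$, which shrinks the level set and raises $\lambda$. Once $\epsilon\lambda\mu>2$, the step oscillates. A straight step leaves a curved level set outwards, so the oscillation raises $g$ and cancels the barrier.

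**The Perturbed Iteration** Consider

$$\theta_{t+1}=\theta_t-\epsilon_tv(\theta_t)+\xi_t,\qquad \tau_t=\textstyle\sum_{s<t}\epsilon_s.\tag{3}$$

The tolerances $\eta_t$ below enter only the analysis.

**Assumption 2.2.** *The $\xi_t$ are independent, $\|\xi_t\|\le\epsilon_t^3$, and $\xi_t$ has a density bounded by $M_t$. The deterministic sequences $\epsilon_t,\eta_t>0$ are non-increasing and satisfy*

$$\eta_0\le\bar\eta,\qquad\epsilon_t\le\bar\eta\,\eta_t^2,\qquad\min\Big(\frac{\epsilon_{t+1}}{\epsilon_t},\frac{\eta_{t+1}}{\eta_t}\Big)\ge1-\epsilon_t\eta_t.$$

For a small $\delta>0$ fixed in the proof, let
$$\mathcal O=\{\theta:\|\theta-\theta^*\|<\delta,\ \|v(\theta)\|<\delta\}.$$
This set is open and contains $\bar\theta(\lambda)$ for large $\lambda$. Call $\theta_0$ *admissible* if the flow $\dot\theta=-v(\theta)$ from $\theta_0$ reaches $\mathcal O$ without meeting a critical point of $g$.

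Every flow line that avoids these critical points and converges to $\theta^*$ qualifies. Indeed, along it $\dot f=-\|v\|^2+\lambda\phi$ and $\lambda\phi=O(\|\nabla g\|)\to0$, so $\liminf\|v\|=0$.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $\theta_0$ be admissible. There are $\bar\eta,c,C>0$ such that, under Assumption 2.2, the following holds for every $N\le\infty$. With probability at least*
$$1-C\sum_{t<N}M_t\,e^{-c\eta_t^2/\epsilon_t},$$
*all $t\le N$ with $\tau_t\ge C\log(1/\epsilon_0)$ satisfy*

$$\Big|\epsilon_t\lambda_t-\frac2\mu\Big|\le C\eta_t,\qquad\Big\|\theta_t-\bar\theta\Big(\frac2{\epsilon_t\mu}\Big)\Big\|\le C\epsilon_t\eta_t.\tag{4}$$

For a constant step, and $\xi_t$ uniform on a ball of radius $\sigma\le\epsilon^3$, we may take $\eta_t$ to be a multiple of $\sqrt{\epsilon\log(N/\sigma)}$. The failure probability is then at most $\sigma/N$. The relative errors in (4) vanish as long as $\log(N/\sigma)=o(1/\epsilon)$.

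**Corollary 2.4.** *On the event and at the times of Theorem 2.3, we have:*

*1) The main loss and its gradient satisfy*
$$g(\theta_t)-g(\theta^*)=\tfrac18\epsilon_t^2\mu^2\,\nabla f(\theta^*)^\top H^+\nabla f(\theta^*)\,(1+O(\eta_t)),$$
$$\|\nabla g(\theta_t)\|=\tfrac12\epsilon_t\mu\|\nabla f(\theta^*)\|\,(1+O(\eta_t)).$$

*2) If $\epsilon_t=\epsilon$, $\eta_t=\eta$ and $\phi=\beta\|\nabla g\|^2$, the mean of $\|v(\theta_t)\|^2$ over any window of at least $1/\epsilon$ steps is $\frac12\beta\epsilon\mu\|\nabla f(\theta^*)\|^2(1+O(\eta))$.*

By part 2, some steps have length at least $c\epsilon^{3/2}$. So when $N/\sigma$ is polynomial in $1/\epsilon$, the tracking error in (4) is optimal up to a factor $\sqrt{\log(1/\epsilon)}$.

**The Exact Iteration** The same coefficient is singled out without any perturbation.

**Theorem 2.5.** *Let Assumption 2.1 hold, and fix $k>0$ with $k\ne2/\mu$. There are $c>0$ and a neighborhood $\mathcal N$ of $\theta^*$ with the following property. For every small constant step $\epsilon$ outside a countable set, and Lebesgue-almost every $\theta_0\in\mathbb R^d$, unperturbed DBGD satisfies:*

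*1) Infinitely many iterates lie outside $\{\theta\in\mathcal N:g(\theta)\le g(\theta^*)+c\epsilon^2\}$. In particular, $\theta_t$ does not converge to $\theta^*$.*

*2) $\limsup_t\|\theta_t-\bar\theta(k/\epsilon)\|\ge c\epsilon$.*

## 3 Theoretical Analysis

The field $v$ is discontinuous on $\mathcal M$, and the iterates come within $O(\epsilon)$ of $\mathcal M$. We remove the singularity with polar coordinates and reduce the dynamics to scalar inequalities. Throughout, $g(\theta^*)=0$, primes denote the next iterate, and $c,C$ are positive constants independent of the step sizes.

### 3.1 Basic Characterization: Polar Coordinates and the Stability Ratio

There is a smooth chart $\theta=\Psi(p,x)$, with $p\in\mathbb R^{d-r}$, $x\in\mathbb R^r$ and $\Psi(0,0)=\theta^*$, such that $F=f\circ\Psi$ and $G=(D\Psi^\top D\Psi)^{-1}$ satisfy

$$g\circ\Psi=\tfrac12\|x\|^2,\qquad G(p,0)=\mathrm{diag}(\Gamma(p),B(p)),\qquad\partial_xF(p,0)=-\gamma(p)e_1,\tag{5}$$

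with $\Gamma(0)=I$ and $\gamma>0$ (Section 6.1). Write $F_{pp}\succ0$ and $F_{px}$ for the second derivatives at the origin. In the chart, $v$ becomes

$$V=(V^p,V^x)=D\Psi^{-1}v=G\,(\partial_pF,\ \partial_xF+\lambda x).\tag{6}$$

Put $\rho=\|x\|$. When $x_1>0$, write $x=\rho n$ with $n=(\sqrt{1-\|z\|^2},z)$ and $z\in\mathbb R^{r-1}$. For small $r_0$, define the wedge
$$\mathcal W=\{x_1>0,\ \|p\|\le r_0,\ \rho\le r_0,\ \|z\|\le r_0\}.$$

**Lemma 3.1.** *1) On $\mathcal W$, $\lambda=L/\rho+b>0$. Here $L$ is smooth in $(p,\rho,z)$ up to $\rho=0$, with $L(p,0,0)=\gamma(p)$, and $b=\phi/\|\nabla g\|^2\in[c,\beta]$. Moreover,*
$$V=\big(\Gamma(p)\partial_pF(p,0),\ U(p,z)\big)+\rho V_1(p,\rho,z),$$
*where $V_1$ is Lipschitz, $U$ is smooth, $n^\top U=0$, and $U=(0,A(p)z)+O(\|z\|^2)$ with $A(p)$ symmetric positive definite.*

*2) The top eigenvalue $\nu(p)$ of $A(p)$ is Lipschitz. We have $\nu(0)=\gamma(0)\mu$ and $\gamma(0)^2=\nabla f(\theta^*)^\top H^+\nabla f(\theta^*)$.*

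*3) If $\|\theta-\theta^*\|$ and $\|v(\theta)\|$ are small, then $\theta\in\mathcal W$ and $\|z\|\le C(\|v\|+\rho)$.*

*4) The point $\bar\theta(\lambda)$ has coordinates $\bar x=\gamma(0)e_1/\lambda+O(\lambda^{-2})$ and $\bar p=-F_{pp}^{-1}F_{px}\bar x+O(\lambda^{-2})$.*

Define $a=\epsilon/\rho$ and the *stability ratio* $u=a\nu(p)/2$. The threshold $\epsilon\lambda\mu=2$ corresponds to $u=1$. Let $U_\perp$ denote the last $r-1$ entries of $U$.

**Lemma 3.2.** *Fix $0<a_1<a_2$, and let $r_0$ and $\bar\eta$ be small. For $\theta\in\mathcal W$ with $a\le a_2$, one step of (3) has the form*
$$(p',a',z')=\Big(p,\ \frac a\omega,\ \frac{z-aU_\perp}\omega\Big)+\epsilon\,\mathcal E,\qquad\omega=\sqrt{1+a^2\|U\|^2}.\tag{7}$$
*The remainder $\mathcal E$ is bounded. For fixed $\xi$, it is Lipschitz in $(p,a,z)$ on $a\in[a_1,a_2]$. Both bounds are uniform in the step sizes and in $\xi$.*

By default we take $a_1=1/\nu(0)$ and $a_2=4/\nu(0)$. Near $u=1$, the critical part of $z$ flips sign at each step, so the quadratic terms of (7) largely cancel over two steps. A corrected norm $R$ of $z$ captures this cancellation in one step, for any eigenvalue multiplicity.

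**Lemma 3.3.** *There are a Lipschitz function $R(p,z)\asymp\|z\|$ and constants $0<c_0\le1\le C_0$ such that, for $\theta\in\mathcal W$ with $u\le3/2$,*

$$c_0\epsilon-C_0u^2R^2\ \le\ \log\frac{u'}u\ \le\ \frac{u'}u-1\ \le\ C_0\epsilon-c_0u^2R^2,\tag{8}$$
$$R'\le R+uR\big(C_0[u-1]_+-c_0[1-u]_++C_0R^2\big)+C_0\epsilon,\tag{9}$$
$$\|p'\|\le(1-c_0\epsilon)\|p\|+C_0\epsilon\rho.\tag{10}$$

### 3.2 Dynamics Below the Threshold

Suppose that $\theta_0\in\mathcal O$ and $u_0\le1/2$. Let $T$ be the first time at which $u_t>1+\eta_t$. Until then, a deterministic argument shows that $u_t$ climbs to $1-O(\eta_t)$ and stays there.

**Proposition 3.4.** *There are $\vartheta,K>0$ such that, if $\delta$ and $\bar\eta$ are small, every $t<T$ satisfies $\theta_t\in\mathcal W$ and*
$$R_t\le\vartheta(1+K\eta_t-u_t),\qquad\log u_t\ge\min\big(0,\ \log u_0-1+c_0\tau_t/4\big)-7K\eta_t.\tag{11}$$

### 3.3 Dynamics Above the Threshold

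To reach $1+\eta_t$, the ratio must rise for a long time in the unstable range. By (8), the oscillation must stay small throughout this time, which is possible only for a very thin set of perturbations.

**Proposition 3.5.** *In the same setting, $\mathbb P(T\le N,\ T<\infty)\le C\sum_{t<N}M_te^{-c\eta_t^2/\epsilon_t}$.*

### 3.4 Related Works

**Dynamic Barrier Methods** The closest result is that of Cao et al. (2025). Take $\phi=\beta\|\nabla g\|^2$, $\|\nabla f\|\le G_f$ and $\nabla g$ Lipschitz with constant $L_g$. Their inequalities (18) and (21) bound the long-run means of $\|v\|^2$ and $\|\nabla g\|^2$ by $2\beta\epsilon L_gG_f^2$ and $\epsilon^2L_g^2G_f^2$. They do not need Assumption 2.1. Under that assumption, Corollary 2.4 shows that both orders are attained and gives the exact constants, while Theorem 2.3 locates the iterates and the multiplier. Hsieh et al. (2024), Ahmadi et al. (2026) and Cortild et al. (2026) prove stationarity bounds for stochastic variants. To our knowledge, the limiting coefficient has not been identified before.

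**Edge of Stability** That the restricted Hessian of the Lagrangian governs gradient projection goes back to Luenberger (1972). Cohen et al. (2021) observed that gradient descent on neural networks hovers at its stability threshold. The feedback in (8)–(9) is analogous to the self-stabilization of Damian et al. (2023), whose model also predicts the square-root-logarithmic fluctuation scale. Their coupling theorem assumes an eigengap and covers a limited time window. Arora et al. (2022) analyze normalized gradient descent near a manifold of minimizers, with an eigengap and tiny perturbations. In DBGD the feedback comes from the multiplier rule, and it is present even when $f$ is linear and $g$ is quadratic.

**Borrowed Ideas** Proposition 3.5 adapts the thin stuck-region argument of Jin et al. (2017). The norm $R$ is a variant of the classical removal of quadratic terms at a period-doubling bifurcation. Delayed loss of stability and its sensitivity to noise are also classical (Stocks et al., 1989; Baesens, 1991).

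## 4 Examples

**Lexicographic $\ell_2$ Regularization** Take $f=\frac12\|\theta\|^2$ and $g=\frac12\|X\theta-y\|^2$, with $\operatorname{rank}X\ge2$ and $X^+y\ne0$. The lexicographic solution is the minimum-norm least-squares fit. By Theorem 2.3, the perturbed algorithm instead tracks ridge regression,
$$\big(X^\top X+\tfrac12\epsilon\mu I\big)^{-1}X^\top y,\qquad\sigma_2(X)^2\le\mu\le\sigma_1(X)^2.$$

**Decaying Steps** Let $\epsilon_t=(t+t_0)^{-\ell}$ with $0<\ell<1$, and let $\xi_t$ be uniform on the ball of radius $\epsilon_t^3$. Apply Theorem 2.3 with $N=\infty$ and $\eta_t=(t+t_0)^{-\ell'}$, where $0<\ell'<\min(\ell/2,1-\ell)$. With probability tending to one as $t_0\to\infty$, we get $\epsilon_t\lambda_t\to2/\mu$, and $(\theta_t-\theta^*)/\epsilon_t$ converges to a nonzero vector.

**A Planar Quadratic** The two-dimensional toy problems of Gong et al. (2021) and Cao et al. (2025) have $r=1$ and hence $\mu=0$, so they cannot display the threshold. The simplest problem with $r=2$ already has two regimes.

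**Proposition 4.1.** *Let $\theta=(y_1,y_2)$, $f=-y_1$, $g=\frac12(\chi y_1^2+y_2^2)$ with $\chi>0$, and $\phi=\|\nabla g\|^2$, so that $\mu=1$. Run unperturbed DBGD with a small constant step $\epsilon$.*

*1) If $\chi<2$, there is an attracting two-cycle on which $\lambda_t=2/\epsilon$ exactly.*

*2) If $\chi>2$, there is $c>0$, independent of $\epsilon$, such that $\limsup_t\|\theta_t-\bar\theta(2/\epsilon)\|\ge c\epsilon$ for almost every $\theta_0$.*

Thus, when $\chi>2$, a random initial point is not enough to keep (4) valid for all large $t$.

## 5 Conclusion, Limits, Future Directions

In lexicographic DBGD the step size sets the trade-off coefficient, through $\lambda=2/(\epsilon\mu)$. Our results concern full gradients, small steps and nondegenerate solutions, and the constants depend on the problem and its dimension. The tracking theorem is for the perturbed iteration. We do not describe the excursions of the exact iteration in the regime of Proposition 4.1(2). Mini-batch noise is far larger than the perturbations allowed here and may select a different coefficient.

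## 6 Proofs

### 6.1 The Chart and Proof of Lemma 3.1

Parametrize a neighborhood of $\theta^*$ by the normal bundle of $\mathcal M$, with $\partial_p\Psi(0,0)$ orthonormal. Taylor's formula gives $g=\frac12x^\top S(p,x)x$ with $S$ smooth and positive definite. Replace $x$ by $S^{1/2}x$. Since $\partial_pF(0,0)=0$ and $\nabla f(\theta^*)\ne0$, we have $\partial_xF(0,0)\neq0$. A rotation of $x$ depending smoothly on $p$ then gives (5).

1) Put $\hat n=(0,n)$. Then $\|\nabla g\|^2=\rho^2\hat n^\top G\hat n$, and $-\nabla f^\top\nabla g/\|\nabla g\|^2=L/\rho$ with
$$L=-\frac{\hat n^\top G\nabla F}{\hat n^\top G\hat n}.$$
This is smooth in $(p,\rho,z)$ and equals $\gamma(p)>0$ at $\rho=0$, $z=0$.

Near $\theta^*$, we have $b=\beta$ if $\hat g<0$, and $b=\min(\alpha/(2\hat n^\top G\hat n),\beta)$ if $\hat g=0$. In both cases $b$ is Lipschitz and bounded away from zero. Hence $\lambda=L/\rho+b$ and $V=G(\nabla F+(L+\rho b)\hat n)$. This has the stated form with
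$$U=\gamma B\Big(\frac{n^\top Be_1}{n^\top Bn}\,n-e_1\Big).$$
Clearly $n^\top U=0$. Linearizing at $z=0$ gives the Schur complement
$$A=\gamma\big(B_{\perp\perp}-B_{\perp1}B_{1\perp}/B_{11}\big)=\gamma\big((B^{-1})_{\perp\perp}\big)^{-1}\succ0.$$

2) Since $A$ is smooth and symmetric, $\nu$ is Lipschitz. Let $E=\partial_x\Psi(0,0)$. Its range is that of $H$, and $E^\top HE=I$, so $EE^\top=H^+$. Also $E^\top\nabla f(\theta^*)=-\gamma(0)e_1$, which gives the formula for $\gamma(0)^2$.

Let $E_\perp$ consist of the last $r-1$ columns of $E$. Then $\nabla f(\theta^*)^\perp$ is the orthogonal sum of $\ker H$ and the range of $E_\perp$. Therefore $\mu=\max_{z\neq0}\|z\|^2/\|E_\perp z\|^2$. As $A(0)=\gamma(0)(E_\perp^\top E_\perp)^{-1}$, we get $\nu(0)=\gamma(0)\mu$.

3) By (5) and (6), $\|\lambda x-\gamma(p)e_1\|\le C(\|v\|+\rho)$. The claim follows because $\lambda\ge0$.

4) The critical points of $F+\lambda\|x\|^2/2$ solve $\partial_pF=0$ and $x+\lambda^{-1}\partial_xF=0$. Apply the implicit function theorem at $\lambda^{-1}=0$. The Hessian at the solution is positive definite for large $\lambda$, because $F_{pp}\succ0$. ∎

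### 6.2 Proof of Lemma 3.2

Since $\lambda\|\nabla g\|\le\beta\|\nabla g\|+\|\nabla f\|$, the field $v$ is bounded near $\theta^*$. Expanding $\Psi^{-1}$ gives, on a whole neighborhood of $\theta^*$,
$$(p',x')=(p,x)-\epsilon V+O(\epsilon^2\|v\|^2+\epsilon^3).\tag{12}$$

On $\mathcal W$, the field $v$ is Lipschitz in $(p,\rho,z)$. The integral form of the Taylor remainder therefore gives
$$(p',x')=(p,\rho n)-\epsilon\big(\Gamma\partial_pF(p,0),U\big)-\epsilon\rho V_1+\epsilon^2V_2,\tag{13}$$
where $V_2$ is bounded and Lipschitz in $(p,\rho,z)$, uniformly in $\epsilon$ and $\|\xi\|\le\epsilon^3$. Thus
$$x'/\rho=n-aU+\epsilon(aV_2^x-V_1^x).$$

We have $\|n-aU\|=\omega$ because $n\perp U$, and the first entry of $n-aU$ is at least $1/2$ for small $r_0$. Taking the norm and direction of $x'/\rho$, and using $\epsilon'/\epsilon=1+O(\epsilon)$, gives (7). The Lipschitz claim holds because $\rho=\epsilon/a$ is uniformly Lipschitz on $[a_1,a_2]$. ∎

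### 6.3 Proof of Lemma 3.3

*Inequality (10).* Since $u\le3/2$, we have $\epsilon\le C\rho$. Then (13) gives $p'=p-\epsilon F_{pp}p+O(\epsilon\|p\|^2+\epsilon\rho)$, which implies (10).

*Inequality (8).* The upper bound follows from $\rho'/\rho=\omega+O(\epsilon)$, $\|U\|\asymp\|z\|$ and $\nu(p')=\nu(p)+O(\epsilon)$.

For the lower bound, $\lambda>0$ gives $x^\top V^x=\nabla g^\top v=\phi\ge c\rho^2$. Also $\|V^x\|\le C(\|z\|+\rho)$ and $\|v\|\le Cr_0$. By (12),
$$\rho'^2/\rho^2\le1-2c\epsilon+Ca^2\|z\|^2+C\epsilon(r_0^2+\epsilon).$$
The factors $\nu(p')/\nu(p)$ and $\epsilon'/\epsilon$ are at least $1-C\epsilon(r_0+\epsilon)$ and $1-\epsilon\bar\eta$. For small $r_0$ and $\bar\eta$, the term $2c\epsilon$ dominates these errors. This proves (8) with $\|z\|$ in place of $R$.

*Inequality (9).* Let $\tilde A=2A/\nu$, so that $cI\preceq\tilde A\preceq2I$. Let $q(z)$ be the quadratic Taylor term of $2U_\perp/\nu$ in $z$, and define
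$$Q(z)=z^\top q(z),\qquad R(p,z)=\sqrt{\|z\|^2+Q(z)}.$$
Since $Q$ is cubic with coefficients Lipschitz in $p$, the function $R$ is Lipschitz and comparable to $\|z\|$ near $z=0$.

With $P=I-u\tilde A$, the main term of $z'$ in (7) is $\hat z=Pz-uq(z)+O(u\|z\|^3)$. Hence
$$R(p,\hat z)^2-R(p,z)^2=\|Pz\|^2-\|z\|^2+\Sigma+O(u\|z\|^4),$$
where $\Sigma=Q(Pz)-Q(z)-2u(Pz)^\top q(z)$. Put $w=(2I-\tilde A)z$. Then
$$\|Pz\|^2-\|z\|^2=-u\,z^\top\tilde Aw+u(u-1)\|\tilde Az\|^2,\qquad z^\top\tilde Aw\ge c\|w\|^2.$$

We claim that
$$|\Sigma|\le Cu\|z\|^2\big(\|w\|+|u-1|\|z\|\big).$$
For $u\le1/2$, this follows from $\Sigma=O(u\|z\|^3)$. For $u\ge1/2$, write $Pz=-z+w+(1-u)\tilde Az$, and note that $\Sigma$ vanishes when $(Pz,u)$ is replaced by $(-z,1)$.

Young's inequality absorbs the term in $w$ at a cost $Cu\|z\|^4$. The term $Cu|u-1|\|z\|^3$ is at most half of $u|u-1|\|\tilde Az\|^2$ for small $r_0$. Therefore
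$$R(p,\hat z)^2\le R^2\big(1+u(C[u-1]_+-c[1-u]_++CR^2)\big).$$
Finally, use $\sqrt{1+y}\le1+y/2$ and $R'=R(p,\hat z)+O(\epsilon)$. ∎

### 6.4 Proof of Proposition 3.4

Fix $\vartheta\le c_0^2/(8C_0^2)$ so small that $R\le2\vartheta$ forces $\|z\|\le r_0$. Put $K=1+32C_0/(c_0\vartheta^2)$. Then take $\delta$ small, and finally $\bar\eta$ small. Let
$$D=1+K\eta-u,\qquad Y=\log u-\frac{c_0}{2C_0}R+7K\eta.$$
Before time $T$ we have $(K-1)\eta\le D\le2$. We prove by induction that
$$\theta_t\in\mathcal W,\qquad R_t\le\vartheta D_t,\qquad Y_t\ge\min(0,\,Y_0+c_0\tau_t/4).$$
These hold at $t=0$, since $R_0\le C\delta$ and $D_0\ge1/2$. They imply (11), and also
$$\rho_t=\frac{\epsilon_t\nu(p_t)}{2u_t}\le C(\epsilon_t+\rho_0)\le C(\epsilon_0+\delta).\tag{14}$$

*Step 1: $R'\le\vartheta D'$.* By (8) and Assumption 2.2,
$$D'-D\ge c_0u^3R^2-2C_0\epsilon.$$
If $R\le\vartheta D/2$, then (9) gives $R'\le\frac34\vartheta D+C_0\epsilon$. This is at most $\vartheta D'$, because $\epsilon/D\le\epsilon/\eta$ is small.

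Now suppose $\vartheta D/2\le R\le\vartheta D$. The increment of $R-\vartheta D$ is at most
$$uR\,\big[C_0\eta-c_0[1-u]_++C_0R^2-c_0\vartheta u^2R\big]+3C_0\epsilon.$$
From $R\le\vartheta([1-u]_++K\eta)$ we get $C_0R^2\le\frac{c_0}2[1-u]_++C_0\eta$. So the bracket is at most
$$2C_0\eta-\tfrac{c_0}2[1-u]_+-\tfrac{c_0}2\vartheta^2u^2D\ \le\ 2C_0\eta-\tfrac{c_0}8\vartheta^2D\ \le\ -\tfrac{c_0}{16}\vartheta^2D.$$
For the first inequality, treat $u\ge1/2$ and $u\le1/2$ separately. The second uses the choice of $K$.

The increment is thus at most $-c_0\vartheta^3uD^2/32+3C_0\epsilon$. Now
$$\frac{uD^2}{\epsilon}\ge\min\Big(\frac{\eta^2}{2\epsilon},\frac u{4\epsilon}\Big)\ge\min\Big(\frac1{2\bar\eta},\frac c\rho\Big),$$
which is large by (14). So the increment is negative.

*Step 2: $Y'\ge\min(0,Y+c_0\epsilon/4)$.* If $u\le1-K\eta$, then $R\le2\vartheta(1-u)$, and (9) gives
$$R'-R\le-\tfrac{c_0}2u(1-u)R+C_0\epsilon\le-\frac{c_0}{4\vartheta}uR^2+C_0\epsilon.$$
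Combining this with (8),
$$Y'-Y\ge\frac{c_0\epsilon}2+\Big(\frac{c_0^2}{8C_0\vartheta}-C_0\Big)uR^2-7K\eta^2\epsilon\ge\frac{c_0\epsilon}4.$$
If $u>1-K\eta$, then $R\le2K\eta$. For small $\bar\eta$, (8) and (9) give $\log u'\ge-3K\eta$ and $R'\le3K\eta$. Hence $Y'\ge0$.

*Step 3: $\theta'\in\mathcal W$.* Step 1 gives $R'\le2\vartheta$, so $\|z'\|\le r_0$. Step 2 gives (14) for $\rho'$. Iterating (10) with (14) gives $\|p'\|\le C(\epsilon_0+\delta)\le r_0$. ∎

### 6.5 Proof of Proposition 3.5

**Lemma 6.1.** *Let $J$ be a symmetric $d\times d$ matrix with $\|J\|\ge1+dh$, where $0<h\le1/d$. There is a nonzero subspace $\mathcal U$ with the following property. Suppose that $\Delta_1\in\mathcal U$ and, for all $1\le j<m$,*
$$\|\Delta_{j+1}-J\Delta_j\|\le\psi_j\|\Delta_j\|,\qquad\sum_{i=1}^j(1-h/2)^{j-i}\psi_i\le\tfrac18,\qquad\psi_j\ge0.$$
*Then $\|\Delta_m\|\ge\|\Delta_1\|\exp\sum_{j=1}^{m-1}(h/2-4\psi_j)$.*

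*Proof.* At most $d-1$ eigenvalue moduli lie in $(1,1+dh)$. So some subinterval $(\ell,\ell+h)$ contains none. Let $\mathcal U$ be spanned by the eigenvectors of modulus at least $\ell+h$.

Assume $\Delta_1\neq0$. Split $\Delta_j=\Delta_j^++\Delta_j^-$ along $\mathcal U\oplus\mathcal U^\perp$, and put $y_j=\|\Delta_j^-\|/\|\Delta_j^+\|$. While $y_j\le1$,
$$\|\Delta_{j+1}^+\|\ge(\ell+h-2\psi_j)\|\Delta_j^+\|,\qquad y_{j+1}\le\frac{\ell y_j+2\psi_j}{\ell+h-2\psi_j}\le(1-h/2)y_j+8\psi_j.$$
Since $y_1=0$, the hypothesis keeps $y_j\le1$. Conclude with $\log(1+h-2\psi_j)\ge h/2-4\psi_j$. ∎

*Proof of Proposition 3.5.* Suppose that $T$ is finite and at most $N$. Let $s<T$ be the last time at which $u_s\le1+\eta_s/2$. Write $\epsilon=\epsilon_s$, $\eta=\eta_s$ and $m=\lfloor\kappa\eta/\epsilon\rfloor$, where $\kappa$ is a small constant. The constants $C$ below do not depend on $\kappa$. We take $\bar\eta$ small relative to $\kappa$, so that $\eta m\ge1$.

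By (8), $u$ rises by at most $2C_0\epsilon$ per step. Also $\eta_{s+j}\ge\eta(1-2\kappa\eta)$ for $j\le m+1$. Hence $s+m+1<T$, and by the choice of $s$ we have $u_{s+j}>1+\eta_{s+j}/2$ for $1\le j\le m+1$. Summing the upper bound in (8), and using $\|p'-p\|\le C\epsilon$, we obtain
$$\max_{0\le j\le m}\Big(|u_{s+j}-1-\eta/2|+\|p_{s+j}-p_s\|\Big)\le C\kappa\eta,\qquad\sum_{j=0}^m\|z_{s+j}\|^2\le C\kappa\eta.\tag{15}$$

For each deterministic $s$, let $\mathcal B_s$ be the event that $\theta_s,\dots,\theta_{s+m}\in\mathcal W$ and (15) holds. It suffices to bound $\mathbb P(\mathcal B_s)$ and sum over $s<N$.

Condition on $\theta_s$ and on $\xi_{s+1},\xi_{s+2},\dots$. The main term of (7) is smooth, and its Jacobian at $(p_s,a_s,0)$ is
$$J=\mathrm{diag}\big(I,\ 1,\ I-a_sA(p_s)\big).$$
On $\mathcal B_s$ we have $\|J\|=2u_s-1\ge1+\eta/2$. Put $h=\eta/(2d)$, and take $\mathcal U$ from Lemma 6.1.

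Consider two values of $\xi_s$ for which $\mathcal B_s$ holds, and mark the second trajectory with tildes. Let $\Delta_j$ be the difference of the states $(p,a,z)$ at time $s+j$. The mean value inequality, Lemma 3.2 and (15) give $\|\Delta_{j+1}-J\Delta_j\|\le\psi_j\|\Delta_j\|$ with
$$\psi_j=C\big(\kappa\eta+\|z_{s+j}\|+\|\tilde z_{s+j}\|\big).$$
By Cauchy–Schwarz and (15),
$$\sum_{i\le j}(1-h/2)^{j-i}\psi_i\le C\Big(\frac{\kappa\eta}h+\sqrt{\frac{\kappa\eta}h}\Big)\le C\sqrt\kappa,$$
$$\sum_{j<m}\psi_j\le C\big(\kappa\eta m+\sqrt{\kappa\eta m}\big)\le C\sqrt\kappa\,hm.$$
For small $\kappa$, Lemma 6.1 shows that $\Delta_1\in\mathcal U$ forces $\|\Delta_1\|\le e^{-hm/4}\|\Delta_m\|\le Ce^{-hm/4}$.

So the states at time $s+1$ that are compatible with $\mathcal B_s$ form a bounded set, which meets every line in a fixed direction in a set of diameter at most $Ce^{-hm/4}$. By Fubini, its volume is at most $Ce^{-hm/4}$. The map $(p,a,z)\mapsto\theta$ has bounded Jacobian, so the same bound holds for the corresponding set of $\xi_s$. Hence $\mathbb P(\mathcal B_s)\le CM_se^{-c\eta_s^2/\epsilon_s}$. ∎

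### 6.6 Proof of Theorem 2.3 and Corollary 2.4

The flow from $\theta_0$ reaches $\mathcal O$ along a compact path near which $v$ is Lipschitz. By convergence of Euler's method, for small $\bar\eta$ the iterates (3) lie in a fixed compact subset of $\mathcal O$ at a deterministic index with $\tau_t\le C$. There $\rho\ge c$, so $u\le1/2$.

Assumption 2.2 gives $\epsilon_t\ge\epsilon_0e^{-2\bar\eta\tau_t}$. We may therefore restart the clock at this index. By Proposition 3.5, it remains to prove (4) for $t<T$ after the burn-in.

Since $u_0\ge c\epsilon_0$, (11) shows that once $\tau_t\ge C\log(1/\epsilon_0)$,
$$|u_t-1|+\|z_t\|\le C\eta_t,\qquad\rho_t\le C\epsilon_t.$$
From then on, (10) and Assumption 2.2 show that $\Pi_t=\|p_t\|/\epsilon_t$ satisfies
$$\Pi_{t+1}\le(1-c\epsilon_t)\Pi_t+C\epsilon_t.\tag{16}$$
Its starting value is at most a power of $1/\epsilon_0$. So after $\tau_t$ increases by a further $C\log(1/\epsilon_0)$, we have $\|p_t\|\le C\epsilon_t$. Lemma 3.1 now gives
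$$\|v\|\le C\eta,\qquad\epsilon\lambda=\frac{2uL}{\nu(p)}+\epsilon b=\frac2\mu+O(\eta),\qquad x=\frac{\epsilon\mu\gamma(0)}2e_1+O(\epsilon\eta).\tag{17}$$

To locate $p$, put $\pi=-\frac12\mu\gamma(0)F_{pp}^{-1}F_{px}e_1$. In (6), the $pp$ block of $G$ is $I+O(\epsilon)$, the $px$ block is $O(\epsilon)$, and $\|\partial_xF+\lambda x\|\le C\|v\|$. Thus $V^p=F_{pp}(p-\epsilon\pi)+O(\epsilon\eta)$. By (12) and $\epsilon-\epsilon'\le\epsilon^2\eta$,
$$\|p'-\epsilon'\pi\|\le(1-c\epsilon)\|p-\epsilon\pi\|+C\epsilon^2\eta.$$
So $\|p_t-\epsilon_t\pi\|/(\epsilon_t\eta_t)$ also satisfies (16), and it is bounded after one more period of length $C\log(1/\epsilon_0)$. Together with (17) and Lemma 3.1(4), this proves (4).

Part 1 of the corollary follows from (17), Lemma 3.1(2), $g=\|x\|^2/2$ and $\nabla g=(v-\nabla f)/\lambda$.

For part 2, the identity $\nabla f^\top v=\|v\|^2-\lambda\phi$ gives
$$f(\theta')-f(\theta)=-\epsilon(\|v\|^2-\lambda\phi)+O(\epsilon^2\eta^2).$$
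By (4), $f$ changes by $O(\epsilon\eta)$ over the whole window. So the means of $\|v\|^2$ and $\lambda\phi$ differ by $O(\epsilon\eta)$. By (4) and part 1, $\lambda\phi=\frac12\beta\epsilon\mu\|\nabla f(\theta^*)\|^2(1+O(\eta))$. ∎

### 6.7 Proof of Theorem 2.5

Let $\mathcal T(\theta)=\theta-\epsilon v(\theta)$. The field $v$ is locally Lipschitz on $\{\nabla g\ne0\}$ and equals $\nabla f$ on the complement. Let $Dv$ be its almost-everywhere derivative on the first set and $\nabla^2f$ on the second.

Each point satisfies $\det(I-\epsilon Dv)=0$ for at most $d$ values of $\epsilon$. So for all but countably many $\epsilon$, this equation holds only on a null set. For such $\epsilon$, the area formula shows that $\mathcal T$-preimages of null sets are null. It therefore suffices, in each part, to show that the points whose *entire* orbit lies in the relevant set form a null set.

Below, $\delta_1$ is a small constant and $\epsilon\le\delta_1$.

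1) Let $\mathcal S$ be the set of points whose orbit stays in $\{\|p\|\le\delta_1,\ \rho\le\delta_1\epsilon\}$. On $\mathcal S$, (12) gives $\|V^x\|\le C\delta_1$, and (5)–(6) give $\|V^p\|\le C\delta_1$. By Lemma 3.1(3), $\mathcal S\subset\mathcal W$ and $\|z\|\le C\delta_1$ on $\mathcal S$.

Put $s=\rho/\epsilon$. By (13), the map $(p,s,z)\mapsto(p',x'/\epsilon)$ equals
$$\big(p,\ s\,n(z)-U(p,z)\big)$$
plus a term with Lipschitz constant $O(\epsilon)$. The displayed map has the invertible derivative $\mathrm{diag}(I,1,-A(0))$ at the origin. So the full map is bi-Lipschitz on a fixed small box, with constants independent of $\delta_1$ and $\epsilon$.

On the other hand, $(p,s,z)\mapsto(p,x/\epsilon)$ has Jacobian at most $Cs^{r-1}\le C\delta_1$ on $\mathcal S$, since $r\ge2$. Therefore
$$\mathrm{vol}(\mathcal T\mathcal S)\ge(c/\delta_1)\,\mathrm{vol}(\mathcal S).$$
But $\mathcal T\mathcal S\subset\mathcal S$, so $\mathcal S$ is null once $\delta_1<c$.

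2) Here constants may depend on $k$. Put $u_*=k\mu/2\ne1$. By Lemma 3.1, on the ball of radius $\delta_1\epsilon$ about $\bar\theta(k/\epsilon)$ we have $\|p\|+\|z\|+|u-u_*|\le C\delta_1$.

Suppose $u_*<1$. Along an orbit that stays in the ball, (9) gives $R'\le(1-c)R+C_0\epsilon$, so eventually $R=O(\epsilon)$. Then (8) forces $u_t\to\infty$, a contradiction.

Suppose $u_*>1$. Apply Lemma 3.2 on an interval around $a_*=2u_*/\nu(0)$. The matrix $J=\mathrm{diag}(I,1,I-a_*A(0))$ has norm $2u_*-1>1$. The difference of two orbits in the ball obeys the inequalities of Lemma 6.1 with a fixed $h$ and $\psi_j=C\delta_1<h/16$. A nonzero initial difference in $\mathcal U$ would therefore grow without bound. So the set of points that stay in the ball meets each line in a fixed direction of $(p,a,z)$-space at most once. It is null by Fubini. ∎

### 6.8 Proof of Proposition 4.1

Put $s=\chi y_1/\epsilon$ and $Z=(y_2/\epsilon)^2$. The point $\bar\theta(2/\epsilon)$ corresponds to $(s,Z)=(\frac12,0)$. Near it, (1) gives
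$$\epsilon\lambda=\epsilon+\frac s{s^2+Z},\qquad s'=s+\chi\Big(\frac Z{s^2+Z}-\epsilon s\Big),\qquad Z'=(1-\epsilon\lambda)^2Z.$$

Work on the box $|s-\frac12|\le\delta_1$, $0<Z\le\delta_1$. In the coordinates $(s,\log Z)$, the Jacobian is
$$\begin{pmatrix}1-\chi\epsilon-16\chi Z&4\chi Z\\-8&1-16Z\end{pmatrix},$$
where the coefficients $16$, $4$ and $8$ carry errors $O(\delta_1+\epsilon)$. Up to errors $O((\delta_1+\epsilon)(\epsilon+Z))$, we thus have
$$\det=1-\chi\epsilon+16(\chi-1)Z,\qquad\frac{s'}s=1-\chi\epsilon+8\chi Z,\qquad\Big(\frac{Z'}Z\Big)^{\epsilon}=1.$$

1) The point $s=\frac12$, $Z=\epsilon/(8-4\epsilon)$ is fixed. There $\epsilon\lambda=2$ and $y_2'=-y_2$, so it represents a two-cycle. The eigenvalues of the Jacobian at this point are complex conjugates, with squared modulus $1+(\chi-2)\epsilon+O(\epsilon^2)$. The cycle is therefore attracting when $\chi<2$.

2) When $\chi>2$, choose $\varsigma$ with $1<\varsigma<2-2/\chi$. The measure $s^{-\varsigma}Z^\epsilon\,ds\,d\log Z$ is finite on the box. One step expands it by the factor
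$$1+(\varsigma-1)\chi\epsilon+8(2\chi-2-\chi\varsigma)Z+O\big((\delta_1+\epsilon)(\epsilon+Z)\big)\ge1+c\epsilon,$$
provided $\delta_1$ and $\epsilon$ are small.

The map $(s,Z)\mapsto(s',Z')$ is injective on the box, because its derivative at $(\frac12,0)$ for $\epsilon=0$ is invertible. So the forward-invariant set of points that never leave the box is null. The line $Z=0$ is null as well.

Finally, $\mathcal T$ is a translation where $\lambda=0$. Elsewhere it is a rational map whose Jacobian is not identically zero. Preimages of null sets are thus null, and almost every orbit lies outside $\{|s-\frac12|\le\delta_1,\ Z\le\delta_1\}$ infinitely often. ∎
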